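\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm,framed}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}{Algorithm}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dom}{dom}

\title{Multi-block ADMM type methods in convex optimization: optimal non-ergodic rates of linear-span methods with incomplete back substitution}
\author{Claude}
\date{Autonomous unpublished manuscript}

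\begin{document}
\maketitle

\begin{abstract}
For convex problems with $m$ separable blocks and linear equality constraints, a Gauss--Seidel sweep followed by Gaussian back substitution can be accelerated to a non-ergodic $O(1/k)$ rate. The back substitution consists of $m-2$ links between neighboring blocks. We prove that if $q$ links are removed, the optimal worst-case rate is $\Theta(\log^q k/k)$. If the last function has a Lipschitz gradient and the last matrix has full row rank, the optimal rate of the augmented Lagrangian gap at a saddle point is $\Theta(\log^{2q}k/k^2)$. Here $m$ is fixed and the dimension is unrestricted. Optimality refers to linear-span methods that use exact forward sweeps with arbitrary penalties, multiplier steps, momentum and averaging, and that never combine blocks across a removed link when they extrapolate. In particular, on general convex problems the back substitution can be dropped altogether at the price of a factor $\log^{m-2}k$, and this price is unavoidable in the class. The upper bounds hold at every iterate and use $O(\log k)$ momentum vectors per block.
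\end{abstract}

\section{Introduction}
We consider convex programs in which $m\ge2$ blocks of variables interact only through a linear equation:
\begin{equation}\label{P1}\tag{P1}
\min\Big\{f(x)=\sum_{j=1}^m f_j(x_j):~(Ax:=)\sum_{j=1}^mA_jx_j=b\Big\}.
\end{equation}
Each $f_j:\R^{n_j}\to\R\cup\{+\infty\}$ is closed, proper and convex, $A_j\in\R^{l\times n_j}$, and $b\in\R^l$. Replacing the constraint by a fixed quadratic penalty gives
\begin{equation}\label{P2}\tag{P2}
\min\Big\{\Phi(x)=f(x)+\frac\beta2\|Ax-b\|^2\Big\},\qquad\beta>0.
\end{equation}
This model includes the group lasso and the dual problem behind Dykstra's projection algorithm.

The alternating direction method of multipliers (ADMM) \cite{GM,GMa} minimizes the augmented Lagrangian of \eqref{P1} over one block after another and then updates the multiplier. We call one pass through the blocks a \emph{sweep}. For $m\ge3$ the method can diverge \cite{CHYY}. Xu and Wang \cite{XW} recently showed that it can fail even when $m=3$ and $A_3$ is the identity. One remedy is to change the sweep, for example by parallel proximal steps \cite{DLPY} or an additional backward pass \cite{LST}. He, Tao and Yuan \cite{HTY12,HTY17} instead keep the sweep as a prediction and correct its output by Gaussian back substitution. For the uncorrected sweep, Hong and Luo \cite{HL} prove convergence under an error bound with a small, problem-dependent dual step. Lin, Ma and Zhang \cite{LMZ} obtain an $O(1/\varepsilon^2)$ iteration bound by perturbing the objective.

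This paper asks how much of the convergence rate is due to the correction step.

For two blocks, ADMM has an $O(1/k)$ ergodic rate \cite{HY}. With Nesterov's momentum \cite{Nes,BT} and a growing penalty, the same rate holds in the non-ergodic sense \cite{LL,TD,ST}. Lower bounds of this order are given in \cite{LL,OX}. For \eqref{P2}, cyclic block minimization has an $O(1/k)$ rate on bounded level sets \cite{HWRL}, and momentum improves it to $O(1/k^2)$ when $m=2$ \cite{CP}. The work closest to ours is that of Zhang, Xia and Li \cite{ZXL}. They combine momentum with back substitution and obtain, for every $m$, a non-ergodic $O(1/k)$ rate for \eqref{P1}. The rate improves to $O(1/k^2)$ when $f_m$ has a Lipschitz gradient and $A_m$ has full row rank. They also observe that the multiplier of their $O(1/k)$ method can be held fixed. That method therefore rests on a growing penalty, momentum and back substitution, and their analysis leaves open whether the last ingredient is needed.

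{\bf Contributions.}
In the variables $A_jx_j$, back substitution corrects block $j$ by the displacement of block $j+1$, for $j=2,\dots,m-1$. We call these $m-2$ couplings \emph{links}. We remove any $q$ of them and consider all linear-span methods that use exact forward sweeps and do not extrapolate across a removed link (Definition \ref{class}). For fixed $m$ and unrestricted dimension, we determine the optimal worst-case rates of this class.
\begin{center}
\begin{tabular}{lll}
\hline
Problem & Error measure & Optimal rate\\
\hline
\eqref{P1} & $f(x)-f(x^*)+R\|Ax-b\|$, $R>0$ & $\Theta(\log^qk/k)$\\
\eqref{P1}, $\nabla f_m$ Lipschitz, $A_mA_m^T\succ0$ & augmented Lagrangian gap & $\Theta(\log^{2q}k/k^2)$\\
\eqref{P2} & $\Phi(x)-\Phi(x^*)$ & $\Theta(\log^{2q}k/k^2)$\\
\hline
\end{tabular}
\end{center}
A solution $x^*$ is assumed to exist, and in the second row a saddle point. The case $q=0$ gives the orders obtained in \cite{ZXL}. In the case $q=m-2$ there is no back substitution, and each block is extrapolated from its own past only. The table then shows that uncorrected sweeps reach the accelerated rates up to logarithms, and that for $m\ge3$ the logarithms cannot be removed. We know of no earlier result of either kind. For $q=m-2$ our bounds agree up to a factor $C^m$, with $C$ absolute, for all $m$ and $k$ (Corollary \ref{minimax}).

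The upper bounds give later blocks much smaller momentum weights than earlier ones, and mix $O(\log k)$ damping rates. Our treatment of the prediction step follows \cite{TD,ZXL}, with the auxiliary sequence analyzed separately as in \cite{AO}. Mixing several damping rates is the aggregated momentum of Lucas et al.\ \cite{LSZG}. Block-dependent steps were used for two-block least squares in \cite{PY}.

The lower bounds use the polynomial method \cite{Nem} and the maximum-principle argument behind the Bernstein--Walsh inequality \cite{Ran}. The examples are built from products of projections onto complex lines, which are also studied in \cite{JKNSW,PGNG}. Since each block may use its own coefficients, we must control all partial products at once. We do this with an analytic curve that gains one logarithm per block.

{\bf Outline.}
Section \ref{S2} defines the sweep and the class of methods. Section \ref{S3} develops a prediction-correction framework for this class, and Section \ref{S4} proves the lower bounds. Section \ref{S5} gives the algorithms and their rates.

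{\bf Notation.}
We write $\langle x,y\rangle=x^Ty$, and $\|\cdot\|$ denotes the Euclidean norm or the induced matrix norm. The smallest eigenvalue of a symmetric matrix is $\sigma_{\min}(\cdot)$. For a complex vector $g$, the conjugate transpose is $g^H$, and $g^\perp=\{x:g^Hx=0\}$. The imaginary unit is $\ii$. We use the convention $0^0=1$.

\begin{definition}
A convex function $h:\R^n\to\R$ is $L$-smooth if it is differentiable and $\nabla h$ is $L$-Lipschitz. Equivalently,
\begin{equation}\label{smooth}
h(y)\ge h(x)+\langle\nabla h(x),y-x\rangle+\frac1{2L}\|\nabla h(y)-\nabla h(x)\|^2,\quad\forall x,y.
\end{equation}
\end{definition}

\section{Preparations}\label{S2}
For \eqref{P1} we set
\[
r(x)=Ax-b,\qquad v(x)=(A_2x_2,\dots,A_mx_m),\qquad
\cL_\beta(x,\lambda)=f(x)-\lambda^Tr(x)+\frac\beta2\|r(x)\|^2 .
\]
A pair $(x^*,\lambda^*)$ is a saddle point if $r(x^*)=0$ and $A_j^T\lambda^*\in\partial f_j(x_j^*)$ for all $j$. The blocks of a vector in $\R^{(m-1)l}$ are numbered $2,\dots,m$. As in \cite{ZXL}, $J$ is the block lower triangular matrix given by $(Jd)_j=\sum_{i=2}^jd_i$. It satisfies
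\begin{equation}\label{Jfacts}
\langle Jd,d\rangle=\frac12\|d\|^2+\frac12\Big\|\sum_{j=2}^md_j\Big\|^2,\qquad\|J\|^2\le\frac{m^2}2 .
\end{equation}

\subsection{The forward sweep}
Given $\hat v\in\R^{(m-1)l}$, $\lambda\in\R^l$ and $\beta>0$, the sweep $x^+=\cS_\beta(\hat v,\lambda)$ computes, for $j=1,\dots,m$ in this order,
\begin{equation}\label{sweep}
x_j^+\in\arg\min_{x_j}\Big\{f_j(x_j)+\frac\beta2\Big\|\sum_{i<j}A_ix_i^++A_jx_j+\sum_{i>j}\hat v_i-b-\frac\lambda\beta\Big\|^2\Big\}.
\end{equation}
We assume throughout that these minima are attained. Any minimizer may be chosen.

\begin{lemma}\label{onestep}
Let $x^+=\cS_\beta(\hat v,\lambda)$, $d=\hat v-v(x^+)$ and $\tilde r=r(x^+)+\sum_{j=2}^md_j$. For every $x\in\dom f$,
\begin{equation}\label{one}
\cL_\beta(x^+,\lambda)-\cL_\beta(x,\lambda)\le\beta\langle Jd,\hat v-v(x)\rangle-\frac\beta2\|d\|^2-\frac\beta2\|\tilde r-r(x)\|^2 .
\end{equation}
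If $f_m$ is $L$-smooth, then $\nabla f_m(x_m^+)=A_m^T(\lambda-\beta r(x^+))$, and $\frac1{2L}\|\nabla f_m(x_m^+)-\nabla f_m(x_m)\|^2$ may be subtracted from the right side of \eqref{one}.
\end{lemma}
\begin{proof}
With $(Jd)_1:=0$, the optimality condition of \eqref{sweep} is
$A_j^T[\lambda-\beta\tilde r+\beta(Jd)_j]\in\partial f_j(x_j^+)$.
Adding the $m$ subgradient inequalities gives
\[
f(x^+)-f(x)\le\langle\lambda-\beta\tilde r,\,r(x^+)-r(x)\rangle+\beta\langle Jd,\,v(x^+)-v(x)\rangle .
\]
Hence
\[
\cL_\beta(x^+,\lambda)-\cL_\beta(x,\lambda)\le\frac\beta2\|r(x^+)-\tilde r\|^2-\frac\beta2\|r(x)-\tilde r\|^2+\beta\langle Jd,\hat v-v(x)\rangle-\beta\langle Jd,d\rangle ,
\]
and \eqref{one} follows from \eqref{Jfacts}. For the last statement, note that $\tilde r-(Jd)_m=r(x^+)$, and use \eqref{smooth} in place of the subgradient inequality for $f_m$.
\end{proof}

\subsection{Methods with incomplete back substitution}
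Gaussian back substitution multiplies the displacement $d$ by $J^{-T}$, that is,
\[
(J^{-T}d)_j=d_j-d_{j+1}\quad(2\le j<m),\qquad(J^{-T}d)_m=d_m .
\]
Link $j$ is the term $-d_{j+1}$ in row $j$. Fix a set $\cC\subseteq\{2,\dots,m-1\}$ of removed links, and let $q=|\cC|$. The blocks $2,\dots,m$ then fall into $q+1$ groups of consecutive indices:
\[
p(j)=|\{i\in\cC:i<j\}|,\qquad I_p=\{j\ge2:p(j)=p\}\quad(0\le p\le q),\qquad s=\max_p|I_p| .
\]

\begin{definition}\label{class}
A method started at $(x^0,\lambda^0)$ belongs to $\cM(\cC)$ if its iterates are $x^k=\cS_{\beta_k}(\hat v^k,\hat\lambda^k)$, $k\ge1$, with $\beta_k>0$ and
\begin{align*}
\hat v_j^k&\in\operatorname{span}\{A_ix_i^\nu:~i\in I_{p(j)},~0\le\nu<k\},\qquad j=2,\dots,m,\\
\hat\lambda^k&\in\operatorname{span}\big(\{\lambda^0,b\}\cup\{A_ix_i^\nu:~1\le i\le m,~0\le\nu<k\}\big).
\end{align*}
After $k$ sweeps it may return any $x$ with $x_j\in\operatorname{span}\{x_j^0,\dots,x_j^k\}$ for all $j$. The penalties and all coefficients may depend on the problem in an arbitrary way.
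\end{definition}

Written in the variables $A_jx_j$, the multi-block methods of \cite{ZXL} belong to $\cM(\emptyset)$. The smallest class, $\cC=\{2,\dots,m-1\}$, contains the direct extension of ADMM with any penalties and dual steps. It also contains its relaxed, inertial, anchored, Anderson-accelerated, restarted and averaged versions, even with different coefficients for different blocks. Proximal terms, backward passes and changes of the block order lie outside the definition.

\section{Prediction-correction framework with incomplete back substitution}\label{S3}
We use the weights
\[
a_k=k(k+1),\qquad\Gamma_k=\sum_{\nu=1}^ka_\nu=\frac{k(k+1)(k+2)}3,\qquad\tau_k=\frac{a_k}{\Gamma_k}=\frac3{k+2}.
\]
The iterations $2^t\le k<2^{t+1}$ form epoch $t\ge0$. Given a sequence of penalties $\beta_k>0$, the parameters of epoch $t$ are
\begin{equation}\label{param}
\epsilon_t=\frac{q+1}{t+3(q+1)},\qquad\theta_t=\frac{\epsilon_t}{21\sqrt s},\qquad
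\kappa_t=\max_{2^t\le k<2^{t+1}}k\beta_k,\qquad\eta_t=\frac1{7\kappa_t}.
\end{equation}
Note that $\epsilon_t\le1/3$. The epoch uses $t+1$ momentum vectors, with damping factors and weights
\[
\rho_n=1-2^{-n}\quad(0\le n\le t),\qquad c_{t,n}=\epsilon_t(1-\epsilon_t)^n\quad(0\le n<t),\qquad c_{t,t}=(1-\epsilon_t)^t .
\]
The weights sum to one. The correction matrix keeps the surviving links and scales each group:
\[
(M_td)_j=\begin{cases}\theta_t^{2p(j)}d_j,&j\in\cC\cup\{m\},\\[2pt]\theta_t^{2p(j)}(d_j-d_{j+1}),&\text{otherwise.}\end{cases}
\]
Starting from $(x^0,\lambda^0)$ and $z^1=v^0:=v(x^0)$, iteration $k$ of epoch $t$ is as follows.

\begin{framed}
\noindent{\bf[Prediction step.]} Compute
\begin{equation}\label{PS}\tag{PS}
\hat v^k=(1-\tau_k)v(x^{k-1})+\tau_kz^k,\qquad x^k=\cS_{\beta_k}(\hat v^k,\lambda^{k-1}),\qquad u^k=a_k\beta_k\big(\hat v^k-v(x^k)\big).
\end{equation}
\noindent{\bf[Correction step.]} Reading $w_n^{k-1}$ as zero when $k=2^t$, compute
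\begin{equation}\label{CS}\tag{CS}
w_n^k=\rho_nw_n^{k-1}+u^k\quad(0\le n\le t),\qquad z^{k+1}=v^0-\eta_tM_t\sum_{n=0}^tc_{t,n}\rho_nw_n^k .
\end{equation}
If $k+1=2^{t+1}$, set $z^{k+1}=v^0$ instead.
\end{framed}

The multiplier will be either fixed or updated by $\lambda^k=\lambda^{k-1}-\beta_kr(x^k)$. Since $M_t$ does not mix groups, induction on $k$ shows that both versions belong to $\cM(\cC)$.

For $x'\in\dom f$, define $\cR_0(x')=0$ and
\begin{equation}\label{Rdef}
\cR_k(x')=\sum_{\nu=1}^k\Big[\langle Ju^\nu,z^\nu-v(x')\rangle-\frac{\|u^\nu\|^2}{6\nu\beta_\nu}\Big].
\end{equation}
Apply \eqref{one} to sweep $k$ at $x=x^{k-1}$ with weight $\Gamma_{k-1}$, and at $x=x'$ with weight $a_k$. For $k=1$ the first of these is omitted, since $\Gamma_0=0$. We have
\begin{gather*}
\Gamma_k\hat v^k-\Gamma_{k-1}v(x^{k-1})=a_kz^k,\qquad\frac{\Gamma_k}{2a_k^2}\ge\frac1{6k},\\
\Gamma_{k-1}\|\tilde r-r(x^{k-1})\|^2+a_k\|\tilde r-r(x')\|^2\ge\tau_k\Gamma_{k-1}\|r(x^{k-1})-r(x')\|^2 .
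\end{gather*}
The weighted sum of the two inequalities therefore gives
\begin{equation}\label{basic}
\begin{aligned}
&\Gamma_k\cL_{\beta_k}(x^k,\lambda^{k-1})-\Gamma_{k-1}\cL_{\beta_k}(x^{k-1},\lambda^{k-1})-a_k\cL_{\beta_k}(x',\lambda^{k-1})\\
&\qquad\le\cR_k(x')-\cR_{k-1}(x')-\frac{\tau_k\beta_k\Gamma_{k-1}}2\|r(x^{k-1})-r(x')\|^2 .
\end{aligned}
\end{equation}
We first bound the error by $\cR_k$ for each multiplier rule, and then bound $\cR_k$.

\subsection{Fixing the multiplier}
\begin{lemma}\label{fixed}
Let $\lambda^k\equiv\lambda^0$ and $x'\in\dom f$. Suppose either that $\beta_k$ is constant, or that $Ax'=b$ and $\beta_k/k$ is nonincreasing. Then
\[
\Gamma_k\big[\cL_{\beta_k}(x^k,\lambda^0)-\cL_{\beta_k}(x',\lambda^0)\big]\le\cR_k(x'),\qquad k\ge1 .
\]
\end{lemma}
\begin{proof}
For constant $\beta_k$, drop the last term of \eqref{basic} and sum. In the other case $\cL_{\beta_k}(x',\lambda^0)=f(x')$. For $k\ge2$ we have $\beta_k-\beta_{k-1}\le\beta_k/k\le\tau_k\beta_k$, and thus
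\[
\cL_{\beta_k}(x^{k-1},\lambda^0)-\frac{\tau_k\beta_k}2\|r(x^{k-1})\|^2\le\cL_{\beta_{k-1}}(x^{k-1},\lambda^0).
\]
With this inequality \eqref{basic} again telescopes.
\end{proof}

\subsection{Updating the multiplier}
A smooth last block controls the change of the multiplier, so the augmented Lagrangian can serve as a potential. This idea is also used in \cite{HLR,LMZ}.

\begin{lemma}\label{updated}
Let $f_m$ be $L$-smooth, let $A_m$ have full row rank, and let $(x^*,\lambda^*)$ be a saddle point. Suppose that $\beta_k\equiv\beta\ge8L/\sigma_{\min}(A_mA_m^T)$ and $\lambda^k=\lambda^{k-1}-\beta r(x^k)$. Then
\[
\Gamma_k\big[\cL_\beta(x^k,\lambda^*)-f(x^*)\big]\le2\cR_k(x^*)+\frac8\beta\|\lambda^0-\lambda^*\|^2,\qquad k\ge1 .
\]
\end{lemma}
\begin{proof}
We have $\nabla f_m(x_m^k)=A_m^T\lambda^k$ for $k\ge1$, $\nabla f_m(x_m^*)=A_m^T\lambda^*$, and $\frac1{2L}\|A_m^Ty\|^2\ge\frac4\beta\|y\|^2$ for all $y$. Put $V_k=\cL_\beta(x^k,\lambda^k)-f(x^*)$, so that
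\[
\cL_\beta(x^k,\lambda^{k-1})-f(x^*)=V_k-\frac1\beta\|\lambda^k-\lambda^{k-1}\|^2 .
\]
Keeping the additional term of Lemma \ref{onestep} in the derivation of \eqref{basic} gives
\[
\Gamma_kV_k-\Gamma_{k-1}V_{k-1}\le\cR_k(x^*)-\cR_{k-1}(x^*)+\frac{\Gamma_k-4\Gamma_{k-1}}\beta\|\lambda^k-\lambda^{k-1}\|^2-\frac{4a_k}\beta\|\lambda^k-\lambda^*\|^2 .
\]
For $k\ge2$ the last two terms are nonpositive, because $\Gamma_k\le4\Gamma_{k-1}$. For $k=1$ their sum is
\[
\frac2\beta\|\lambda^1-\lambda^0\|^2-\frac8\beta\|\lambda^1-\lambda^*\|^2\le\frac4\beta\|\lambda^0-\lambda^*\|^2 .
\]
Hence $\Gamma_kV_k\le\cR_k(x^*)+\frac4\beta\|\lambda^0-\lambda^*\|^2$.

Let $G=\cL_\beta(x^k,\lambda^*)-f(x^*)$. The subgradient inequalities at $x^*$ and \eqref{smooth} give
\[
G\ge\frac4\beta\|\lambda^k-\lambda^*\|^2+\frac\beta2\|r(x^k)\|^2\ge2\|\lambda^k-\lambda^*\|\,\|r(x^k)\| .
\]
Therefore $V_k=G-\langle\lambda^k-\lambda^*,r(x^k)\rangle\ge G/2$, which proves the claim.
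\end{proof}

\subsection{Estimating the correction step}
If no link is removed, then $J^TM_t$ is the identity. Otherwise it is not symmetric, and the usual telescoping of squared norms is unavailable. The next lemma shows that the scaling makes the nonsymmetric part small. The lemma after it shows that the mixture of momentum vectors can absorb a perturbation of that size. Define
\[
\langle u,w\rangle_t=\sum_{j=2}^m\theta_t^{2p(j)}u_j^Hw_j,\qquad|u|_t^2=\langle u,u\rangle_t .
\]

\begin{lemma}\label{scaling}
For every $u\in\C^{(m-1)l}$, we have $\big|u^HJ^TM_tu-|u|_t^2\big|\le\frac{\epsilon_t}{20}|u|_t^2$.
\end{lemma}
\begin{proof}
Write $\theta=\theta_t$. The sum $(J^TM_tu)_j=\sum_{i\ge j}(M_tu)_i$ telescopes inside each group, so
\[
(J^TM_tu)_j=\theta^{2p(j)}u_j+\sum_{p>p(j)}\theta^{2p}u_{\min I_p}.
\]
Let $y_p=\theta^p(\sum_{j\in I_p}\|u_j\|^2)^{1/2}$, so that $\sum_py_p^2=|u|_t^2$. By the Cauchy--Schwarz inequality,
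\[
\big|u^HJ^TM_tu-|u|_t^2\big|\le\sqrt s\sum_{p'<p}\theta^{p-p'}y_{p'}y_p\le\frac{\sqrt s\,\theta}{1-\theta}|u|_t^2 .
\]
It remains to use $\sqrt s\,\theta=\epsilon_t/21$ and $\theta\le1/63$.
\end{proof}

\begin{lemma}\label{kernel}
Let $K_n(\zeta)=(1-\rho_n\zeta)^{-1}$ and $K=\sum_{n=0}^tc_{t,n}K_n$. For $|\zeta|=1$, we have $\re K_n(\zeta)>0$ and
\[
|K(\zeta)|\le\frac{10}{\epsilon_t}\re K(\zeta).
\]
\end{lemma}
\begin{proof}
Write $\epsilon=\epsilon_t$ and $y=\max\{|1-\zeta|/2,\,2^{-t}\}\in[2^{-t},1]$. We have
\[
\re(1-\rho_n\zeta)\ge2^{-n},\qquad|1-\rho_n\zeta|^2=4^{-n}+\rho_n|1-\zeta|^2,\qquad|1-\zeta|\le|1-\rho_n\zeta|+2^{-n}\le2|1-\rho_n\zeta| .
\]
It follows that, for $0\le n\le t$,
\[
\re K_n\ge\frac{2^{-n}}{4^{-n}+4y^2},\qquad|K_n|\le\min\{2^n,1/y\}.
\]
Choose $n_0\in\{0,\dots,t\}$ with $y\le2^{-n_0}<2y$. The term $n=n_0$ alone gives $\re K\ge\epsilon(1-\epsilon)^{n_0}/(5y)$. Since $\sum_{n\ge n_0}c_{t,n}=(1-\epsilon)^{n_0}$, $\epsilon\le1/3$ and $2^{n_0}\le1/y$,
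\[
|K|\le\frac{(1-\epsilon)^{n_0}}y+\epsilon\sum_{n<n_0}(2-2\epsilon)^n\le\frac{(1-\epsilon)^{n_0}}y+\frac\epsilon{1-2\epsilon}(2-2\epsilon)^{n_0}\le\frac{2(1-\epsilon)^{n_0}}y .
\]
The two estimates prove the lemma.
\end{proof}

The loss caused by the removed links is measured by the nondecreasing sequence
\begin{equation}\label{Lambda}
\Lambda_t=m\,\ee^{(q+1)/2}\,\theta_t^{-q}=m\,\ee^{(q+1)/2}\Big[21\sqrt s\Big(3+\frac t{q+1}\Big)\Big]^q .
\end{equation}

\begin{lemma}\label{regret}
Let $x'\in\dom f$ and $D=\|v^0-v(x')\|$. For every $k\ge1$,
\[
\cR_k(x')\le6D^2\sum_{t=0}^{\lfloor\log_2k\rfloor}\kappa_t\Lambda_t^2 .
\]
\end{lemma}
\begin{proof}
It suffices to show that the first $N\le2^t$ iterations of epoch $t$ contribute at most $6D^2\kappa_t\Lambda_t^2$ to \eqref{Rdef}. Renumber these iterations as $\nu=1,\dots,N$, and set
\[
U=\sum_{\nu=1}^Nu^\nu,\qquad\bar w^\nu=\sum_{n=0}^tc_{t,n}w_n^\nu,\qquad S=\sum_{\nu=1}^N\langle Ju^\nu,M_t\bar w^\nu\rangle .
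\]
By \eqref{CS}, $z^\nu=v^0-\eta_tM_t(\bar w^\nu-u^\nu)$. By Lemma \ref{scaling},
\[
\eta_t\langle Ju^\nu,M_tu^\nu\rangle\le\frac{61}{60}\eta_t\|u^\nu\|^2\le\frac{\|u^\nu\|^2}{6\kappa_t},
\]
and this is cancelled by the negative term in \eqref{Rdef}. The contribution is therefore at most
\begin{equation}\label{contrib}
\langle JU,v^0-v(x')\rangle-\eta_tS .
\end{equation}

We bound $S$ from below. Let $\mathbf u(\zeta)=\sum_{\nu=1}^Nu^\nu\zeta^\nu$. For $\nu\le N$, the coefficient of $\zeta^\nu$ in $K_n\mathbf u$ is $w_n^\nu$. Let $\int$ denote the mean over $|\zeta|=1$. Parseval's identity and Lemmas \ref{scaling} and \ref{kernel} give
\begin{equation}\label{pars}
\begin{aligned}
S&=\int\re\big(K\,\mathbf u^HJ^TM_t\mathbf u\big)\ge\int\Big(\re K-\frac{\epsilon_t}{20}|K|\Big)|\mathbf u|_t^2\ge\frac12\int(\re K)\,|\mathbf u|_t^2\\
&\ge\frac{c_{t,t}}2\int(\re K_t)\,|\mathbf u|_t^2=\frac{c_{t,t}}2\sum_{\nu=1}^N\langle u^\nu,w_t^\nu\rangle_t .
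\end{aligned}
\end{equation}
From $u^\nu=w_t^\nu-\rho_tw_t^{\nu-1}$ and $w_t^0=0$ we obtain
\[
U=w_t^N+2^{-t}\sum_{\nu<N}w_t^\nu,\qquad\sum_{\nu=1}^N\langle u^\nu,w_t^\nu\rangle_t\ge\frac12|w_t^N|_t^2+2^{-t}\sum_{\nu<N}|w_t^\nu|_t^2 .
\]
By the Cauchy--Schwarz inequality, $|U|_t^2$ is at most $2+2^{-t}N\le3$ times the last expression. Moreover,
\[
c_{t,t}^{-1}=\Big(1+\frac{q+1}{t+2(q+1)}\Big)^t\le\ee^{q+1}.
\]
Thus \eqref{pars} yields
\[
S\ge\frac{c_{t,t}}6|U|_t^2\ge\frac{\theta_t^{2q}}{6\,\ee^{q+1}}\|U\|^2=\frac{m^2}{6\Lambda_t^2}\|U\|^2 .
\]
By \eqref{Jfacts}, the quantity \eqref{contrib} is at most
\[
\frac{mD}{\sqrt2}\|U\|-\frac{m^2}{42\kappa_t\Lambda_t^2}\|U\|^2\le\frac{21}4\kappa_t\Lambda_t^2D^2 .\qedhere
\]
\end{proof}

\section{Lower bounds with incomplete back substitution}\label{S4}
We now show that every removed link forces a logarithm. The target quantity is
\[
\Upsilon_{q,k}=\frac1{9k}\cdot\frac{(\ln k)^q}{5^q\,q!}.
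\]
In Subsections \ref{S41} and \ref{S42} we take $m=q+2$, so that all links are removed. The general case is reduced to this one in Subsection \ref{S43}.

\subsection{Chains of projections}\label{S41}
Call $\omega=(\omega_2,\dots,\omega_m)\in\C^{m-1}$ \emph{admissible} if, with $\omega_1:=0$,
\begin{equation}\label{adm}
\omega_j\ne0,\qquad1+\omega_j^2\ne0,\qquad2|\im\omega_j|\le|1+\omega_j^2|\,|\omega_{j-1}|\qquad(2\le j\le m).
\end{equation}
For such $\omega$ put $T_1=1$, $T_j=T_{j-1}/(1+\omega_j^2)$ and $T(\omega)=(T_2,\dots,T_m)$.

\begin{lemma}\label{chain}
Let $\omega$ be admissible. There are vectors $g_j=(T_j,h_j)\in\C\times\C^2$, $1\le j\le m$, with $g_1=(1,0)$, such that:
\begin{itemize}
\item[\rm(i)] for $j\ge2$, $g_j$ is the orthogonal projection of $g_{j-1}$ onto the line $\C g_j$;
\item[\rm(ii)] $g_m^\perp$ contains a vector with first coordinate $1$ and squared norm $1+|\omega_m|^{-2}$.
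\end{itemize}
\end{lemma}
\begin{proof}
We choose the $h_j$ successively, with $\|h_j\|=|T_j\omega_j|$. Statement (i) means $g_j^Hg_{j-1}=\|g_j\|^2$. Since $T_{j-1}=(1+\omega_j^2)T_j$, this is the equation
\[
h_j^Hh_{j-1}=|T_j|^2\big(|\omega_j|^2-\omega_j^2\big).
\]
By \eqref{adm}, the modulus of the right side is
\[
2|T_j|^2|\omega_j|\,|\im\omega_j|\le|T_j\omega_j|\,|T_{j-1}\omega_{j-1}| .
\]
In $\C^2$, a vector of prescribed norm can have any inner product with $h_{j-1}$ that the Cauchy--Schwarz inequality permits. Hence $h_j$ exists. For (ii), take $(1,-\overline{T_m}\,h_m/\|h_m\|^2)$.
\end{proof}

\subsection{A polynomial inequality}\label{S42}
Condition \eqref{adm} limits only the imaginary part of $\omega_j$ in terms of $\omega_{j-1}$. The modulus of an analytic function can exceed its imaginary part by a logarithmic factor. The following functions repeat this gain any number of times. Let $X_1,X_2,\dots$ be independent and uniform on $(0,1)$. For $\re w>0$ define
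\[
F_0(w)=\frac1{w+1},\qquad F_n(w)=\mathbb E\,\frac1{w+X_1\cdots X_n}\quad(n\ge1).
\]

\begin{lemma}\label{polylog}
The functions $F_n$ are analytic on $\re w>0$ and satisfy:
\begin{itemize}
\item[\rm(i)] $\re F_n(w)>0$ and $|F_n(w)|\le1/|w|$;
\item[\rm(ii)] $|\im F_n(w)|\le\frac\pi{\sqrt2}|F_{n-1}(w)|$ for $n\ge1$;
\item[\rm(iii)] $F_n(w)\ge\dfrac{(\ln(1/w))^n}{2\,n!}$ for real $w\in(0,1]$.
\end{itemize}
\end{lemma}
\begin{proof}
Analyticity and (i) follow from the definition.

For (ii), let $Y=X_1\cdots X_{n-1}$, with $Y=1$ if $n=1$. Integrating over $X_n$ gives
$F_n(w)=\mathbb E\big[Y^{-1}\log\frac{w+Y}w\big]$.
The angle $\psi=|\arg\frac{w+Y}w|$ is less than $\pi/2$, and
\[
\sin\psi=\frac{Y|\im w|}{|w|\,|w+Y|}\le\frac Y{|w+Y|}.
\]
Since $\psi\le\frac\pi2\sin\psi$, we get $|\im F_n(w)|\le\frac\pi2\mathbb E|w+Y|^{-1}$. All values of $(w+Y)^{-1}$ lie in one closed quadrant, so $\mathbb E|w+Y|^{-1}\le\sqrt2\,|F_{n-1}(w)|$.

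Statement (iii) is clear for $n=0$. For $n\ge1$, the product $X_1\cdots X_n$ has density $(\ln(1/y))^{n-1}/(n-1)!$ on $(0,1)$. Therefore
\[
F_n(w)\ge\int_w^1\frac{(\ln(1/y))^{n-1}}{(n-1)!}\,\frac{dy}{2y}=\frac{(\ln(1/w))^n}{2\,n!}.\qedhere
\]
\end{proof}

\begin{lemma}\label{poly}
Let $m=q+2$ and $k\ge1$. There are finitely many admissible tuples $\omega^{(a)}$ and numbers $\alpha_a>0$ such that
\[
\sum_a\alpha_a^2\big(1+|\omega_m^{(a)}|^{-2}\big)\le1\qquad\text{and}\qquad\sum_a\alpha_a^2\big|P(T(\omega^{(a)}))\big|^2\ge\Upsilon_{q,k}^2
\]
for every real polynomial $P$ in $m-1$ variables with total degree at most $k$ and $P(1,\dots,1)=1$.
\end{lemma}
\begin{proof}
\emph{Step 1: an analytic curve.}
Let $\delta=1/(2k)$. For $\re\zeta\ge0$ define
\[
\sigma_2(\zeta)=\frac{\delta^2-\zeta^2}{1-\delta^2},\qquad\sigma_j(\zeta)=25^{2-j}(\delta^2-\zeta^2)F_{j-2}(\zeta+\delta)^2\quad(3\le j\le m),
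\]
and let $\mathbf T_j=\prod_{i=2}^j(1+\sigma_i)^{-1}$ and $\mathbf T=(\mathbf T_2,\dots,\mathbf T_m)$. Then $\mathbf T(\delta)=(1,\dots,1)$. By Lemma \ref{polylog}(i),
\begin{equation}\label{small}
|\sigma_j(\zeta)|\le\frac1{25}\,\frac{|\delta-\zeta|}{|\delta+\zeta|}\le\frac1{25}\qquad(j\ge3).
\end{equation}
Let $B(\zeta)=(1-\zeta)/(1+\zeta)$. We have $|B|\le1$, with equality on the imaginary axis, and $B\mathbf T_2=(1-\delta^2)/(1+\zeta)^2$. Together with \eqref{small}, this shows that every $B\mathbf T_j$ is bounded and analytic on $\re\zeta>0$ and continuous up to the axis.

\emph{Step 2: the boundary values are admissible.}
For $y\in\R$ let $w=\delta+\ii y$ and
\[
\omega_2(y)=\frac{|w|}{\sqrt{1-\delta^2}},\qquad\omega_j(y)=5^{2-j}|w|F_{j-2}(w)\quad(j\ge3).
\]
These numbers are nonzero, and $\omega_j(y)^2=\sigma_j(\ii y)\neq-1$. Since $|F_0|\le1$, we have
\begin{equation}\label{omlow}
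|\omega_j(y)|\ge5^{2-j}|wF_{j-2}(w)|\qquad(2\le j\le m).
\end{equation}
The inequality in \eqref{adm} holds for $j=2$ because $\omega_2$ is real. For $j\ge3$, Lemma \ref{polylog}(ii), \eqref{omlow} and \eqref{small} give
\[
2|\im\omega_j|\le\frac{\sqrt2\,\pi}5|\omega_{j-1}|\le\frac{24}{25}|\omega_{j-1}|\le|1+\omega_j^2|\,|\omega_{j-1}| .
\]
Hence $\omega(y)$ is admissible, and $T(\omega(y))=\mathbf T(\ii y)$.

\emph{Step 3: the Poisson formula.}
Let $W(\zeta)=5^{-q}(\zeta+\delta)F_q(\zeta+\delta)$. Lemma \ref{polylog}(i) and \eqref{omlow} show that
\begin{equation}\label{Wb}
0<|W(\zeta)|\le1,\qquad|W(\ii y)|\le|\omega_m(y)| .
\end{equation}
For $P$ as in the statement, let $\Psi=WB^kP(\mathbf T)$. By Step 1, $\Psi$ is bounded and analytic on $\re\zeta>0$ and continuous up to the axis. Thus $\Psi(\delta)=\int\Psi(\ii y)\,d\mu(y)$ for the probability measure $d\mu=\frac{\delta\,dy}{\pi(\delta^2+y^2)}$. Consequently,
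\begin{equation}\label{poisson}
\int|W(\ii y)|^2\big|P(T(\omega(y)))\big|^2d\mu(y)\ge\Psi(\delta)^2 .
\end{equation}
By Lemma \ref{polylog}(iii) and the inequality $\big(\frac{2k-1}{2k+1}\big)^k\ge\frac13$,
\[
\Psi(\delta)=\frac{F_q(1/k)}{5^qk}\Big(\frac{2k-1}{2k+1}\Big)^k\ge\frac{(\ln k)^q}{6\cdot5^q\,q!\,k}\ge\sqrt2\,\Upsilon_{q,k}.
\]

\emph{Step 4: finite support.}
As $P$ varies, the integrands in \eqref{poisson} lie in a fixed finite-dimensional space of bounded continuous functions. The mean of a bounded measurable map into a finite-dimensional space lies in the convex hull of its range; see \cite{BaT}. Apply this fact to a basis of the function space. It gives finitely many points $y_a$ and weights $\mu_a>0$ with $\sum_a\mu_a=1$ that reproduce all these integrals. Set
\[
\omega^{(a)}=\omega(y_a),\qquad\alpha_a^2=\tfrac12\mu_a|W(\ii y_a)|^2 .
\]
The first claim follows from \eqref{Wb}, and the second from \eqref{poisson}.
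\end{proof}

\subsection{The worst-case problems}\label{S43}
\begin{theorem}\label{lower}
Let $m\ge2$, $\cC\subseteq\{2,\dots,m-1\}$, $q=|\cC|$, $k\ge1$ and $D,L>0$. There are two finite-dimensional instances of \eqref{P1}, each with $A_1=\dots=A_m=I$ and a saddle point $(x^*,0)$ satisfying $f(x^*)=0$ and $\|v(x^*)\|\le D$, that have the following properties. Let $x$ be returned after $k$ sweeps by any method in $\cM(\cC)$ started at $(x^0,\lambda^0)=(0,0)$.
\begin{itemize}
\item[\rm(i)] In the first instance every $f_j$ is the indicator function of a subspace, and
\[
f(x)=0,\qquad\|Ax-b\|\ge D\,\Upsilon_{q,k}.
\]
\item[\rm(ii)] In the second instance $f_m$ is $L$-smooth, and
\[
\cL_\beta(x,0)-f(x^*)\ge\frac L4D^2\,\Upsilon_{q,k}^2\qquad\text{for all }\beta\ge L .
\]
\end{itemize}
\end{theorem}
\begin{proof}
\emph{Step 1: reduction to $m=q+2$.}
In each group $I_p$, let every function except the last be the indicator of $\{0\}$. The iterates of these blocks are always zero. In \eqref{sweep}, the blocks before $I_p$ see the vectors $\hat v_j$, $j\in I_p$, only through their sum. The last block of $I_p$ and all later blocks do not see them. This sum lies in the span of the past iterates of the last block of $I_p$. So the method acts on the remaining $q+2$ blocks as a method with all links removed. We may therefore assume $m=q+2$.

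\emph{Step 2: the instances.}
Take $\omega^{(a)}$ and $\alpha_a$ from Lemma \ref{poly}, and the corresponding vectors $g_j^{(a)}$ from Lemma \ref{chain}. Regard $\bigoplus_a\C^3$ as a real Euclidean space with inner product $\re(x^Hy)$. Define
\[
E_j=\bigoplus_a\big(g_j^{(a)}\big)^\perp,\qquad b=\big(-D\alpha_ag_1^{(a)}\big)_a ,
\]
and let $\Pi_j$ be the orthogonal projection onto $E_j^\perp$. In the first instance, $f_j$ is the indicator of $E_j$ for all $j$. The second instance differs only in that $f_m(x_m)=\frac L2\|\Pi_mx_m\|^2$.

In summand $a$, let $x_m^*$ be $-D\alpha_a$ times the vector of Lemma \ref{chain}(ii). Let $x_1^*=b-x_m^*$, which lies in $E_1$, and let the other blocks be zero. Then $(x^*,0)$ is a saddle point of both instances and $f(x^*)=0$. By Lemma \ref{poly}, $\|v(x^*)\|\le D$.

\emph{Step 3: the iterates are polynomials.}
We suppress the index $a$ and write $T=T(\omega^{(a)})$. We claim that in every summand
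\begin{equation}\label{ind}
\begin{gathered}
x_1^\nu\in g_1^\perp,\qquad x_j^\nu=D\alpha\,Q_j^\nu(T)(g_j-g_{j-1})\quad(2\le j<m),\\
x_m^\nu=D\alpha\big[Q_m^\nu(T)(g_m-g_{m-1})+\phi^\nu(T)g_m\big].
\end{gathered}
\end{equation}
Here $Q_j^\nu$ and $\phi^\nu$ are real polynomials of degree at most $\nu-1$ that do not depend on $a$. In the first instance $\phi^\nu=0$. For $\nu=0$ the claim holds with zero polynomials.

Suppose that it holds up to $\nu$, and consider the next sweep, with data $\hat v,\hat\lambda,\beta'$. By Definition \ref{class}, each $\hat v_j$ has the form \eqref{ind} with polynomials $\hat Q_j,\hat\phi$ of degree at most $\nu-1$. The first coordinate of $g_j$ is $T_j$, and vectors in $g_1^\perp$ have first coordinate zero. Hence the first coordinate of
\[
\varrho_0=\sum_{j\ge2}\hat v_j-b-\hat\lambda/\beta'
\]
is $D\alpha\,\xi(T)$, for a real polynomial $\xi$ of degree at most $\nu$ that does not depend on $a$.

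Put $\varrho_1=\varrho_0+x_1^{\nu+1}$ and $\varrho_j=\varrho_{j-1}+x_j^{\nu+1}-\hat v_j$ for $j\ge2$. Subproblem $j$ minimizes $f_j+\frac{\beta'}2\|\varrho_j\|^2$. The first subproblem gives $\varrho_1=\Pi_1\varrho_0=D\alpha\,\xi(T)g_1$. If $j\ge2$ and $f_j$ is an indicator, then $\hat v_j\in g_j^\perp$, because $g_j-g_{j-1}\in g_j^\perp$. By Lemma \ref{chain}(i), we obtain successively
\[
\varrho_j=\Pi_j\varrho_{j-1}=D\alpha\,\xi(T)g_j,\qquad x_j^{\nu+1}=\hat v_j+D\alpha\,\xi(T)(g_j-g_{j-1}).
\]
Thus $Q_j^{\nu+1}=\hat Q_j+\xi$. In the second instance, the last subproblem separates over $g_m^\perp$ and $\C g_m$. Its solution has
\[
Q_m^{\nu+1}=\hat Q_m+\xi,\qquad\phi^{\nu+1}=\frac{\beta'}{L+\beta'}(\hat\phi-\xi).
\]
This proves \eqref{ind}.

\emph{Step 4: the output.}
The returned point $x$ also has the form \eqref{ind}, with polynomials $Q_j,\phi$ of degree at most $k-1$. In summand $a$, the first coordinate of $r(x)-\Pi_mx_m$ is $D\alpha_aP(T(\omega^{(a)}))$, where
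\[
P(T)=1+\sum_{j=2}^mQ_j(T)(T_j-T_{j-1}),\qquad T_1=1 .
\]
This polynomial has degree at most $k$, and $P(1,\dots,1)=1$. Lemma \ref{poly} gives
\[
\|r(x)-\Pi_mx_m\|\ge D\,\Upsilon_{q,k}.
\]
In the first instance $x_j\in E_j$ for all $j$, which proves (i). In the second instance, for $\beta\ge L$,
\[
\cL_\beta(x,0)\ge\frac L2\big(\|\Pi_mx_m\|^2+\|r(x)\|^2\big)\ge\frac L4\|r(x)-\Pi_mx_m\|^2 ,
\]
which proves (ii).
\end{proof}

The instances depend on $k$, but not on the method. The theorem applies to averaged outputs as well as to last iterates.

\section{Applications}\label{S5}
We now choose the penalties and the multiplier rule in \eqref{PS}--\eqref{CS} and compare the resulting rates with Theorem \ref{lower}. With $\Lambda_t$ from \eqref{Lambda}, write
\[
\Lambda(k)=\Lambda_{\lfloor\log_2k\rfloor}.
\]
For fixed $m$ we have $\Lambda(k)=O(\log^qk)$. All upper bounds concern the output $x^k$ of the $k$-th sweep. The proofs are collected in Appendix \ref{App}.

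\subsection{Applications to \eqref{P1}}
\begin{algo}[Fixing the multiplier]\label{A1}
Choose $\beta>0$. Run \eqref{PS}--\eqref{CS} with
\[
\beta_k=\beta k/\Lambda(k),\qquad\lambda^k=\lambda^0 .
\]
\end{algo}

\begin{theorem}\label{T1}
Let $x'\in\dom f$ satisfy $Ax'=b$, and let $D=\|v(x^0)-v(x')\|$. For all $k\ge1$ and $\lambda\in\R^l$, Algorithm \ref{A1} satisfies
\begin{equation}\label{gap}
f(x^k)-f(x')-\lambda^T(Ax^k-b)\le\frac{\Lambda(k)}k\Big(96\beta D^2+\frac{\|\lambda-\lambda^0\|^2}{2\beta}\Big).
\end{equation}
If $(x',\lambda^*)$ is a saddle point, then also
\begin{equation}\label{feas}
\|Ax^k-b\|\le\frac{\Lambda(k)}k\Big(14D+\frac{2\|\lambda^*-\lambda^0\|}\beta\Big),\qquad|f(x^k)-f(x')|=O\Big(\frac{\log^qk}k\Big).
\end{equation}
\end{theorem}

To state the optimality of this rate, fix $D,R>0$ and $\lambda^0=0$, and define
\[
\mathcal E_k(\cC)=\inf\,\sup\,\big\{f(x)-f(x^*)+R\|Ax-b\|\big\}.
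\]
The infimum is over methods in $\cM(\cC)$, and $x$ is the output after $k$ sweeps. The supremum is over instances of \eqref{P1} of any dimension and over starting points $x^0$ such that some solution $x^*$ has $\|v(x^0)-v(x^*)\|\le D$.

\begin{corollary}\label{minimax}
For all $m\ge2$, $\cC$ and $k\ge1$,
\[
\frac{(\ln k)^q}{9\cdot5^q\,q!}\cdot\frac{DR}k\le\mathcal E_k(\cC)\le14\,\Lambda(k)\,\frac{DR}k .
\]
In particular, $\mathcal E_k(\cC)=\Theta(DR\log^qk/k)$ for fixed $m$. If all links are removed, there is an absolute constant $C$ such that, for all $m\ge2$ and $k\ge1$,
\[
C^{-m}\Big(1+\frac{\ln k}m\Big)^{m-2}\frac{DR}k\le\mathcal E_k(\cC)\le C^m\Big(1+\frac{\ln k}m\Big)^{m-2}\frac{DR}k .
\]
\end{corollary}

When the last block is smooth, we use a constant penalty and the classical multiplier update.

\begin{algo}[Updating the multiplier]\label{A2}
Choose $\beta\ge8L/\sigma_{\min}(A_mA_m^T)$. Run \eqref{PS}--\eqref{CS} with
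\[
\beta_k=\beta,\qquad\lambda^k=\lambda^{k-1}-\beta(Ax^k-b).
\]
\end{algo}

\begin{theorem}\label{T2}
Let $f_m$ be $L$-smooth, let $A_m$ have full row rank, let $(x^*,\lambda^*)$ be a saddle point, and let $D=\|v(x^0)-v(x^*)\|$. For all $k\ge1$, Algorithm \ref{A2} satisfies
\[
0\le\cL_\beta(x^k,\lambda^*)-f(x^*)\le\frac{144\,\beta\Lambda(k)^2D^2}{k^2}+\frac{24\|\lambda^0-\lambda^*\|^2}{\beta k^3}.
\]
For fixed $m$, no method in $\cM(\cC)$ improves the worst-case order $\log^{2q}k/k^2$ of this gap uniformly in the dimension.
\end{theorem}

\subsection{Applications to \eqref{P2}}
With $\lambda=0$, the sweep \eqref{sweep} is one cycle of exact block minimization for \eqref{P2}.

\begin{algo}[Accelerated cyclic block minimization]\label{A3}
Run \eqref{PS}--\eqref{CS} with $\beta_k=\beta$ and $\lambda^k=0$.
\end{algo}

\begin{theorem}\label{T3}
Let $x^*$ solve \eqref{P2}, and let $D=\|v(x^0)-v(x^*)\|$. For all $k\ge1$, Algorithm \ref{A3} satisfies
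\[
\Phi(x^k)-\Phi(x^*)\le\frac{72\,\beta\Lambda(k)^2D^2}{k^2}.
\]
For fixed $m$, no method in $\cM(\cC)$ improves the worst-case order $\log^{2q}k/k^2$ uniformly in the dimension.
\end{theorem}

\begin{rem}\rm
Suppose that all links are removed. Then $\hat v_j^k=A_j\hat x_j^k$, where, for $k$ in epoch $t$,
\[
\hat x_j^k=(1-\tau_k)x_j^{k-1}+\tau_k\Big[x_j^0-\eta_t\theta_t^{2(j-2)}\sum_{n=0}^tc_{t,n}\sum_{\nu=2^t}^{k-1}\rho_n^{k-\nu}a_\nu\beta_\nu\big(\hat x_j^\nu-x_j^\nu\big)\Big].
\]
Each iteration is thus the sweep of the direct extension of ADMM, started from a point that every block forms from its own history. The inner sums are stored in $t+1=O(\log k)$ vectors per block.
\end{rem}

\begin{rem}\rm
The logarithms become a power of $k$ when the number of blocks grows. Remove all links, and take $m=q+2$ and $k=\lceil\ee^{5q}\rceil$ with $q\ge1$. Since $q^q/q!\ge\ee^{q-1}/\sqrt q$, Theorem \ref{lower}(i) gives $\|Ax-b\|\ge cD\,k^{-4/5}/\sqrt m$ for an absolute constant $c>0$, while $m=O(\log k)$. So no method in this class has a feasibility bound $\mathrm{poly}(m)\,D\,k^{-\gamma}$ with $\gamma>4/5$ on these instances. With all links present, \eqref{feas} gives $O(mD/k)$ on the same instances.
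\end{rem}

\begin{rem}\rm
The constant in \eqref{Lambda} is large and has not been optimized. The algorithms above identify the attainable rates, and we do not claim that they are faster in practice than methods with full back substitution. We also make no claim about convergence of the sequence $\{x^k\}$ itself.
\end{rem}

\appendix
\section{Proofs for Section \ref{S5}}\label{App}

\begin{proof}[Proof of Theorem \ref{T1}]
The sequence $\beta_k/k=\beta/\Lambda(k)$ is nonincreasing, and $\kappa_t\le4^{t+1}\beta/\Lambda_t$. Lemma \ref{regret} gives
\[
\cR_k(x')\le6\beta D^2\sum_{t=0}^{\lfloor\log_2k\rfloor}4^{t+1}\Lambda_t\le32\,\beta\Lambda(k)D^2k^2 .
\]
Since $\Gamma_k\ge k^3/3$, Lemma \ref{fixed} yields, with $r=r(x^k)$,
\begin{equation}\label{pen}
f(x^k)-f(x')-\langle\lambda^0,r\rangle+\frac{\beta_k}2\|r\|^2\le\Delta_k:=\frac{96\,\beta\Lambda(k)D^2}k .
\end{equation}
Adding $\langle\lambda^0-\lambda,r\rangle-\frac{\beta_k}2\|r\|^2\le\|\lambda-\lambda^0\|^2/(2\beta_k)$ proves \eqref{gap}.

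If $(x',\lambda^*)$ is a saddle point, then $f(x^k)-f(x')\ge\langle\lambda^*,r\rangle$. So \eqref{pen} implies
$\frac{\beta_k}2\|r\|^2-\|\lambda^*-\lambda^0\|\,\|r\|\le\Delta_k$, and hence
\[
\|r\|\le\frac{2\|\lambda^*-\lambda^0\|}{\beta_k}+\sqrt{\frac{2\Delta_k}{\beta_k}} .
\]
Since $\sqrt{192}<14$, this is the first bound in \eqref{feas}. The objective error is bounded above by \eqref{gap} with $\lambda=0$, and below by $-\|\lambda^*\|\,\|r\|$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{minimax}]
The lower bound is Theorem \ref{lower}(i). For the upper bound, take $\beta=R/(\sqrt{192}\,D)$ and $x'=x^*$, and maximize \eqref{gap} over $\|\lambda\|\le R$.

Now let all links be removed, so that $q=m-2$ and $s=1$. Put $y=(\ln k)/m$. Since $3+(\log_2k)/(m-1)\le3(1+y)$, formula \eqref{Lambda} gives
\[
\Lambda(k)\le m\,\ee^{(m-1)/2}\,63^{m-2}(1+y)^{m-2}.
\]
In the other direction, $\cM(\cC)\subseteq\cM(\emptyset)$, so the lower bound for $q=0$ applies as well. Using $q!\le m^q$, we obtain
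\[
\frac{9k\,\mathcal E_k(\cC)}{DR}\ge\max\{1,\,y/5\}^{m-2}\ge\Big(\frac{1+y}6\Big)^{m-2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
For a constant penalty, $\kappa_t\le2^{t+1}\beta$. Lemma \ref{regret} then gives
\begin{equation}\label{Rconst}
\cR_k(x^*)\le24\,\beta\Lambda(k)^2D^2k .
\end{equation}
The upper bound follows from Lemma \ref{updated} and $\Gamma_k\ge k^3/3$. The gap is nonnegative because $(x^*,\lambda^*)$ is a saddle point. Optimality follows from Theorem \ref{lower}(ii), whose instance has $A_m=I$ and $\lambda^0=\lambda^*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
We have $\Phi=\cL_\beta(\cdot,0)$, and \eqref{Rconst} holds for the same reason as before. Lemma \ref{fixed} with a constant penalty gives the upper bound. For the data of Theorem \ref{lower}(i), the point $x^*$ solves \eqref{P2} with $\Phi(x^*)=0$. Every output after $k$ sweeps satisfies $\Phi(x)\ge\frac\beta2D^2\Upsilon_{q,k}^2$, which proves optimality.
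\end{proof}

\end{document}
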